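\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{The Trade-off between Bits and Layers\\ in Classification using Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier with $L$ layers adds up scores, each of which depends on at most $L$ of the $m$ one-bit Gaussian measurements of a signal. We determine how many measurements such classifiers need. For a finite data set in any dimension, barring nearly antipodal pairs, the number needed to fit every labeling is, up to logarithmic factors, the maximum over balls of $(\text{number of points})^{1/L}/\text{radius}$. For new points from classes at distance $\delta$, under a regular distribution of intrinsic dimension $d>L$, the worst-case number is $\delta^{-d/L}$ up to a constant factor. We also give an efficient training rule that reads only the bits and whose number of measurements is nearly optimal in the worst case.
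\end{abstract}

\section{Introduction}
We are concerned with classifying signals of which only a few sign bits have been recorded. Needell, Saab and Woolf \cite{NSW} proposed to do this in \textit{layers}. The $\ell$-th layer looks at $\ell$ bits at a time and uses their pattern to look up a score for each class, and the scores are then added. In their experiments both more bits and more layers improve accuracy. Their analysis treats one layer and two cones in the plane, and they ask for a theory covering high dimensions, many classes and many layers. Bits are paid for at the sensor, whereas layers cost only computation. A central question for such a theory is therefore \textit{how many bits a layer saves}. We first make this question precise.

{\bfseries Problem Formulation.} Signals are unit vectors in $\R^n$. The matrix $A\in\R^{m\times n}$ has independent standard Gaussian rows $a_1,\dots,a_m$, and a signal $x$ is observed through $q=\sign(Ax)$, with $\sign(0)=1$. For $\Lambda\subset[m]$, let $q^\Lambda$ be the pattern of the bits indexed by $\Lambda$. An \textit{$L$-layer classifier} for $G$ classes is a rule
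\begin{equation}\label{model}
\widehat b_x=\argmax_{g\in[G]}\ \sum_{|\Lambda|\le L} r(\Lambda,q^\Lambda,g),
\end{equation}
where ties go to the smallest index and the \textit{membership indices} $r(\Lambda,t,g)$ are real numbers. Write $q_a(x)=\sign\ip ax$. The score functions available in \eqref{model} form the space
\[
V_L=\operatorname{span}\Big\{\prod_{i\in\Lambda}q_{a_i}:\ |\Lambda|\le L\Big\}.
\]
A finite set is \textit{shattered} if each of its labelings is reproduced by an $L$-layer classifier. Classes $\cG_1,\dots,\cG_G$ are \textit{$\delta$-separated} if points of different classes are at distance at least $\delta$; we always take $0<\delta\le1$. Given $L$, we ask how large $m$ must be to shatter a given data set, and to classify new points from separated classes.

\subsection{Contribution}
Counting parameters gives an obstruction. A ball of radius $r$ is cut by roughly $mr$ of the hyperplanes, so $V_L$ has roughly $(mr)^L$ degrees of freedom there. We show that this local count is essentially the only obstruction, although the bits of nearby signals are strongly dependent. More precisely, (i) we determine, up to logarithmic factors, the number of bits needed to shatter \textit{each individual} data set, for every $L$ (Theorem \ref{finite} and Corollary \ref{instance}); (ii) for new points from a regular distribution of intrinsic dimension $d$, we show that the number needed is of order exactly $\delta^{-d/L}$ when $L<d$, and that the exponent stays at $1$ when $L\ge d$ (Theorem \ref{population} and Corollary \ref{deep}); and (iii) for classes of arbitrary shape we give an efficient training rule that uses a nearly worst-case optimal number of bits (Theorem \ref{training}). No bound depends on the ambient dimension $n$.

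The algorithm of \cite{NSW} is the instance of \eqref{model} that uses $m$ index sets per layer and computes $r$ from class counts, so our lower bounds apply to it. Our upper bounds use other membership indices and more index sets. More index sets are necessary: with $m$ sets per layer the scores lie in a space of dimension less than $2^{L+1}m$, so shattering $p$ points would require $m>p/2^{L+1}$.

\subsection{Organization}
Related work is reviewed in Section \ref{sec:prior}, and Section \ref{sec:alg} describes the training rule. Section \ref{sec:theory} states and proves the results. Section \ref{sec:end} lists what remains open, and two Gaussian computations are deferred to the appendix.

\subsection{Prior Work}\label{sec:prior}
Classifiers that add table entries indexed by tuples of bits go back to the $n$-tuple method \cite{BB} and include random ferns \cite{ferns}. The version with random hyperplanes is from \cite{NSW}. An iterated variant is analyzed in \cite{MN}, again for one layer and special configurations.

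One-bit compressed sensing and binary embeddings (see, e.g., \cite{JLBB,PV}) describe when the bits determine a signal or preserve distances, with no restriction on the decoder. Varchenko and Gelfand \cite{VG} showed that every function on the cells of an arrangement in $\R^n$ is a polynomial of degree at most $n$ in the sign bits. Thus \eqref{model} is no restriction when $L\ge n$. Our interest is in $L$ much smaller than $n$.

The capacity of polynomial threshold functions has been studied since Cover \cite{Cover}, and our lower bounds are counting arguments of his type. A capacity of order $m^L$ is known for \textit{independent uniform} points of the binary cube \cite{BV}, and polynomial capacities also appear for dense associative memories \cite{KH}. In our setting the data are deterministic, and their bit strings may agree in almost every position.

The closest results concern a linear classifier on random features, which is the case $L=1$. Becchetti, Russo and Skorupinski \cite{BRS} give dimension-free conditions under which sign features of separated points have full rank. For $p$ points at angular separation $\delta$, the relevant Gram matrix has smallest eigenvalue at least of order $\delta/\sqrt{\log p}$ (see \cite{BRS} and the references there), so $p/\delta$ features suffice up to logarithms. For $L=1$ and the uniform measure on a sphere, the order $\delta^{-d}$ agrees with known approximation rates for random features \cite{Bach}. Separation of whole classes by random ReLU layers is studied in \cite{DGJS,GMS,LY}, with widths that are in general exponential in a geometric parameter. We know of no earlier sharp bound for $L\ge2$.

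Several of our tools are borrowed. Lemma \ref{decouple} is a form of the correlation gap inequality for submodular functions \cite{CCPV,ADSY}. Pairing an activation with an oscillating dual function, as in Lemma \ref{dual}, is the idea behind ridgelet representations \cite{Candes}. The proof of Theorem \ref{population} ends with Maurey's averaging argument \cite{Pisier}. The moment bound in the proof of Theorem \ref{training} follows the iterative approach to $U$-statistics of \cite{GLZ}.

\section{The Proposed Classification Algorithm}\label{sec:alg}
Choose $L$ disjoint blocks of $k=\lfloor m/L\rfloor$ rows, and call $\Lambda$ a \textit{transversal} if it consists of one row from each block. Algorithm \ref{alg} learns membership indices for the transversals and leaves the others at zero. It counts sign patterns only at the training points that it currently gets wrong, and it needs neither $A$ nor the unquantized data.

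\begin{algorithm}[ht]
\caption{Training}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} bit strings $q_1,\dots,q_p$, labels $b_1,\dots,b_p$, number of layers $L$
\STATE \textbf{initialize:} $r=0$
\FOR{$i$ from 1 to $p$}
\STATE \textbf{classify:} Let $\widehat b$ be the label that \eqref{model} gives to $q_i$
\STATE \textbf{update:} If $\widehat b\ne b_i$, then for each transversal $\Lambda$ add $1$ to $r(\Lambda,q_i^\Lambda,b_i)$ and $-1$ to $r(\Lambda,q_i^\Lambda,\widehat b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is a kernel perceptron \cite{FS}, and the tables need not be stored. The number of transversals on which two strings agree is the product, over the blocks, of the number of bits on which they agree. A classification therefore costs $O(m)$ operations per earlier mistake.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Main Results}
The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. We write $B(x,r)$ for the closed Euclidean ball. Since $x$ and $-x$ have opposite bits, we also use
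\[
\rho(x,y)=\min\{\|x-y\|,\|x+y\|\},\qquad\text{so that}\quad \rho(x,y)^2=2(1-|\ip xy|).
\]
For a finite set $X$ of unit vectors, no two of them antipodal, define
\[
D_L(X)=\max_{\substack{x\in X,\ r>0\\ |X\cap B(x,r)|\ge2}}\frac{|X\cap B(x,r)|^{1/L}}{r},
\qquad
E_L(X)=\max_{x\in X}\Big(\sum_{y\in X\setminus\{x\}}\rho(x,y)^{-L}\Big)^{1/L}.
\]

\begin{theorem}\label{finite}
Let $X$ be such a set with $p\ge2$ points, and let $L\ge1$.
\begin{itemize}
\item[(a)] We have
\[
\E\big[p-\dim V_L|_X\big]\le 2p\exp\Big(-\frac{c\,m}{L\log^2(2L)\,E_L(X)}\Big).
\]
In particular, if $m\ge CL\log^2(2L)\log(2p/\epsilon)\,E_L(X)$, then with probability at least $1-\epsilon$ every function on $X$ lies in $V_L|_X$, and $X$ is shattered.
\item[(b)] If $m\le c\,D_L(X)/\sqrt{\log p}$, then with probability at least $0.9$ the set $X$ is not shattered. If a ball attaining $D_L(X)$ contains $s\ge100$ points, then on the same event at least half of the two-class labelings force every $L$-layer classifier to make at least $s/4$ errors.
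\end{itemize}
\end{theorem}

The two parts match unless some pair is closer to being antipodal than any pair is to coinciding.

\begin{cor}\label{instance}
Suppose $\min\|x+y\|\ge\min\|x-y\|$, with both minima over distinct $x,y\in X$. Let $m_L(X)$ be the least $m$ for which $X$ is shattered with probability at least $1/2$. Then
\[
\frac{c}{\sqrt{\log p}}\,D_L(X)\ \le\ m_L(X)\ \le\ CL\log^2(2L)\,(\log 2p)^{1+1/L}\,D_L(X).
\]
\end{cor}

\begin{remark}
If the minimum distance in $X$ is $\delta$, then $1/\delta\le D_L(X)\le p^{1/L}/\delta$, and equidistant points attain the upper bound. Thus $D_L$ changes by at most a factor of two beyond $L=\log_2p$. Since $m_L$ is nonincreasing in $L$, Corollary \ref{instance} determines it up to a power of $\log p$ for all $L$.
\end{remark}

Fitting a finite set says nothing about points outside it, so we turn to distributions. A probability measure $\nu$ on the sphere, with support $M$, is called \textit{$d$-regular} if for some constant $C_\nu\ge1$,
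\[
C_\nu^{-1}r^d\le\nu(B(x,r))\le C_\nu r^d
\quad\text{and}\quad \|x+y\|\ge C_\nu^{-1}
\qquad(x,y\in M,\ 0<r\le2).
\]
An example is the normalized volume of a compact $d$-dimensional submanifold of an open hemisphere, but $d>0$ need not be an integer. For Borel classes $\cG_g\subset M$, let $\err(A)$ be the minimum of $\sum_g\nu\{x\in\cG_g:\widehat b_x\ne g\}$ over all $L$-layer classifiers.

\begin{theorem}\label{population}
Let $\nu$ be $d$-regular and let $\epsilon>0$. There are constants $C=C(d,C_\nu,L,\epsilon)$ and $c=c(d,C_\nu,L)$ for which the following hold.
\begin{itemize}
\item[(a)] If $L<d$ and $m\ge C\delta^{-d/L}$, then $\E\err(A)\le\epsilon$ for every family of $\delta$-separated classes.
\item[(b)] If $1\le m\le c\,\delta^{-\max\{1,d/L\}}$, then $\E\err(A)\ge c$ for some pair of $\delta$-separated classes.
\end{itemize}
\end{theorem}

\begin{cor}\label{deep}
If $L\ge d$ and $\gamma>0$, the conclusion of Theorem \ref{population}(a) holds for $m\ge C\delta^{-1-\gamma}$, where $C$ also depends on $\gamma$. Hence the optimal exponent of $1/\delta$ is $\max\{1,d/L\}$ for all $d$ and $L$.
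\end{cor}

\begin{remark}
For two classes, the rules \eqref{model} have VC dimension at most $\dim V_L\le(m+1)^L$. This is $O(\delta^{-d})$ at the threshold of Theorem \ref{population}(a). By the VC generalization bound \cite[Chapter 8]{Ver}, a rule minimizing the training error on $O(\delta^{-d})$ labeled bit strings, drawn from $\nu$ conditioned on the classes, then has expected error at most $2\epsilon$. We do not claim that this minimizer can be found efficiently.
\end{remark}

Our last result requires no regularity and concerns an efficient method.

\begin{theorem}\label{training}
Let $\cG_1,\dots,\cG_G$ be nonempty and $\delta$-separated, with $\|x+y\|\ge\delta$ on their union. Suppose the union is covered by $N\ge2$ sets of diameter at most $w$, where $0<w\le c\,\delta/\sqrt{\log N}$. If
\[
m\ge CL^3\,\frac{N^{1/L}}{w}\,\log(mNp),
\]
then on any fixed sequence of $p$ points, labeled by their classes, Algorithm \ref{alg} makes at most $N(C/w)^L$ mistakes in expectation. Consequently, for i.i.d.\ data from any distribution on the classes, the rule obtained after a uniformly random number of steps in $\{0,\dots,p-1\}$ misclassifies a new point with probability at most $N(C/w)^L/p$.
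\end{theorem}

For the largest admissible $w$ this asks for $N^{1/L}/\delta$ bits, up to the factor $L^3$ and logarithms. By Theorem \ref{finite}(b), applied to $N$ equidistant points, no training method can do with essentially fewer.

\subsection{Proof of Main Results}
The first two theorems rest on one idea. If the hyperplanes came in nearly coincident pairs, differences of bits would be supported on thin wedges, and a product of $L$ differences would isolate a small set. In high dimensions $A$ contains no such pairs. We introduce them in the analysis only, and show that independent hyperplanes do nearly as well.

We use two Gaussian facts, both proved in the appendix. Say that $a$ \textit{cuts} $Y$ if $q_a$ is not constant on $Y$.

\begin{lemma}\label{cut}
If $Y$ is a set of unit vectors, $y_0\in Y$, and $a$ is standard Gaussian, then $\PP[a\text{ cuts }Y]\le2\,\E\sup_{y\in Y}|\ip a{y-y_0}|$.
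\end{lemma}

For $0<w\le1$ define
\[
\phi_w(u)=\frac2\pi\int_{1/w}^{2/w}\frac{\sin\omega u}{\omega}\,d\omega,
\qquad
h_w(t)=\Big(\frac2\pi\Big)^{3/2}\int_{1/w}^{2/w}\!\!\int_0^te^{-\omega^2(1-s^2)/2}\,ds\,d\omega .
\]
Thus $\phi_w$ is one frequency band of the sign function, and $h_w$ is odd and increasing.

\begin{lemma}\label{dual}
We have $|\phi_w|\le1$ and $\int_\R\phi_w^2\le Cw$. If $U,V$ are jointly Gaussian standard variables with correlation $t$, then
\[
\E[\sign(U)\phi_w(V)]=h_w(t),\qquad
|\E[\phi_w(U)\phi_w(V)]|\le|h_w(t)|\le w\,e^{-(1-|t|)/2w^2}.
\]
If $t\ge1-w^2/2$, then $h_w(t)\ge h_w(t)-h_w(t\cos w)\ge c_1w$, where $c_1>0$ is absolute.
\end{lemma}

Finally, since $1-t^2\ge1-|t|$, for unit vectors $x\neq\pm y$,
\begin{equation}\label{density}
\text{the joint density of }(\ip ax,\ip ay)\text{ is at most }\frac1{\sqrt2\,\pi\rho(x,y)}.
\end{equation}

\subsubsection{Proof of Theorem \ref{finite}}

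\begin{lemma}\label{decouple}
Let $a\mapsto F(a)$ measurably assign to each $a\in\R^n$ a subspace of a fixed finite-dimensional space. Let $a_1,a_2,\dots$ be independent standard Gaussian vectors, and let $z_1,\dots,z_s$ be standard Gaussian vectors with any joint law. Then
\[
\E\dim\sum_{i\le k}F(a_i)\ \ge\ (1-e^{-k/s})\ \E\dim\sum_{l\le s}F(z_l).
\]
\end{lemma}

\begin{proof}
Take $(z_l)$ independent of $(a_i)$. Put $U_i=F(a_1)+\dots+F(a_i)$, $f_i=\E\dim U_i$, and $f=\E\dim\sum_lF(z_l)$. Taking expectations in
\[
\dim\sum_lF(z_l)\le\dim U_i+\sum_l\big(\dim(U_i+F(z_l))-\dim U_i\big)
\]
gives $f\le f_i+s(f_{i+1}-f_i)$. Hence $f-f_{i+1}\le(1-1/s)(f-f_i)$, and $f_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
(a) Set $\tau=1/(4E_L(X))$. Since $\rho\le\sqrt2$, we have $\tau<0.36$. For independent standard Gaussian vectors $a,z$, call $a'=a\cos\tau+z\sin\tau$ a \textit{partner of $a$ at angle $\tau$}. It is again standard Gaussian. The difference $q_a-q_{a'}$ is supported on the wedge $W=\{q_a\ne q_{a'}\}$, and $\PP[x\in W]=\tau/\pi$ for each $x$. Given $z$, the event $x\in W$ confines $\ip ax$ to an interval of length $|\ip zx|\tan\tau$. By \eqref{density} and $\E|\ip zx\ip zy|\le1$,
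\begin{equation}\label{wedge}
\PP[y\in W\mid x\in W]\le\frac\pi\tau\cdot\frac{\tan^2\tau}{\sqrt2\,\pi\rho(x,y)}\le\frac{\tau}{\rho(x,y)}.
\end{equation}

Let $k=\lceil\pi\tau^{-1}\log(2L)\rceil$. Draw $L$ blocks of $k$ independent pairs, and let $S'_j\subset\R^X$ be the span of the differences in block $j$. Write $S_1'\cdots S_L'$ for the span of the pointwise products. Fix $x\in X$. With probability at least $1-Le^{-k\tau/\pi}\ge1/2$, every block has a wedge containing $x$. Given this, the first such wedges of the $L$ blocks are independent, each with the law of $W$ conditioned on $x\in W$. By \eqref{wedge}, they share a second point of $X$ with probability at most $(\tau E_L(X))^L\le1/2$. If they do not, the product of their differences is a nonzero multiple of the indicator $1_x$. Hence
\begin{equation}\label{isolate}
\PP[1_x\in S_1'\cdots S_L']\ge1/4\qquad(x\in X).
\end{equation}

Now fix a subspace $U\subset\R^X$ of codimension $u$, and let $\dim_U$ denote the dimension of the image in $\R^X/U$. Some $u$ of the indicators $1_x$ form a basis of this quotient, so \eqref{isolate} gives $\E\dim_U(S_1'\cdots S_L')\ge u/4$.

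Let $S_1,\dots,S_L$ be independent, each spanned by the functions $q_a$ of $k'=\lceil2k\log(2L)\rceil$ independent Gaussian vectors. Condition on all blocks but the $j$-th. Apply Lemma \ref{decouple} with $F(a)$ the image of $S_1\cdots S_{j-1}\,q_a\,S'_{j+1}\cdots S'_L$, and with the $2k$ members of the pairs in block $j$ as the $z_l$. Since $S_j'$ lies in the span of the $q_{z_l}$,
\[
\E\dim_U(S_1\cdots S_jS'_{j+1}\cdots S'_L)\ge\Big(1-\frac1{2L}\Big)\E\dim_U(S_1\cdots S_{j-1}S'_j\cdots S'_L).
\]
Combining these inequalities for $j=1,\dots,L$ yields $\E\dim_U(S_1\cdots S_L)\ge u/8$.

Thus $Lk'\le CL\log^2(2L)E_L(X)$ fresh rows of $A$ reduce the expected codimension of the space built so far by a factor $7/8$. Repeating this $\lfloor m/(Lk')\rfloor$ times proves the displayed bound. The second assertion follows from Markov's inequality.

(b) Let $Y=X\cap B(x,r)$ attain $D_L(X)$, let $s=|Y|$, and let $u$ be the number of rows that cut $Y$. Lemma \ref{cut} gives $\E u\le Cmr\sqrt{\log s}$. For small $c$ we therefore have $u\le s^{1/L}/200$ with probability at least $0.9$. The other bits are constant on $Y$, so in this case
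\[
\dim V_L|_Y\le(u+1)^L\le\max\{1,s/100\}<s .
\]
Choose a nonzero $\mu\in\R^Y$ orthogonal to $V_L|_Y$. It takes both signs, because $V_L$ contains the constants. No $F\in V_L$ satisfies $F\ge0$ where $\mu>0$ and $F<0$ where $\mu<0$, so $Y$ is not shattered.

For the last assertion we record a fact that will be used again:
\begin{equation}\label{count}
\parbox{0.85\textwidth}{if $\dim V_L|_Y\le|Y|/100$, then for at least half of the two-class labelings of $Y$, every $L$-layer classifier makes at least $|Y|/4$ errors.}
\end{equation}
Indeed, here $|Y|\ge100$, and by the Sauer--Shelah lemma \cite[Chapter 8]{Ver} the classifiers produce at most $(100e)^{|Y|/100}\le e^{0.06|Y|}$ labelings. By Hoeffding's inequality, a random labeling is within Hamming distance $|Y|/4$ of a given one with probability at most $e^{-|Y|/8}$. A union bound gives \eqref{count}.
\end{proof}

\subsubsection{Proof of Corollary \ref{instance}}
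\begin{proof}
Write $D=D_L(X)$ and fix $x\in X$. Among the other points, the $i$-th nearest to $x$ is at distance at least $i^{1/L}/D$ from $x$. Let $r_i$ be the distance from $-x$ to the $i$-th nearest of these points. The ball of radius $2r_i$ about the nearest one contains at least $i$ points, so $r_i\ge i^{1/L}/(2D)$ for $i\ge2$. The hypothesis gives $r_1\ge1/D$. Hence $E_L(X)^L\le2(2D)^L(1+\log p)$, and Theorem \ref{finite} applies.
\end{proof}

\subsubsection{Proof of Theorem \ref{population}}
\begin{proof}
In this proof constants depend on $d,C_\nu,L$. On $M$ we have $\rho(x,y)\ge c\|x-y\|$. Summing over dyadic shells gives, for $x\in M$, $0\le\beta<d$ and $0<r\le1$,
\begin{equation}\label{shell}
\int\rho(x,y)^{-\beta}e^{-\rho(x,y)^2/8r^2}\,d\nu(y)\le Cr^{d-\beta}.
\end{equation}
By a volume argument, a subset of $M$ of diameter at most $r$ splits into at most $C(r/r')^d$ pieces of diameter at most $r'$, for any $r'\le r$. Dudley's entropy bound \cite[Chapter 8]{Ver} and Lemma \ref{cut} then show that
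\begin{equation}\label{cutM}
\PP[a\text{ cuts }Y]\le Cr\qquad\text{whenever $Y\subset M$ has diameter at most $r$.}
\end{equation}

(a) Rank is now too crude. We compare singular values instead, and this requires a different wedge angle in each block. For an integer $k$ to be chosen later, put
\[
w_j=k^{-\frac{L-j+1}{d-j+1}}\quad(j=1,\dots,L),\qquad w=w_1,\qquad \kappa=w_1\cdots w_L,\qquad N=k^L=w^{-d}.
\]
Since $L<d$, we have $1/k\le w_1\le\dots\le w_L$, and $w_L\to0$ as $k\to\infty$. The angles are chosen so that
\begin{equation}\label{scales}
(kw_j)^{j-1}w_j^{-d}=N\qquad(j=1,\dots,L).
\end{equation}
Let $T\ge1$ be a parameter with $Tw_L\le1$.

Draw independent standard Gaussian vectors $a_{j,i}$ for $j\in[L]$, $i\in[k]$, each with its own partner $a'_{j,i}$ at angle $w_j$. We define operators $\R^N\to L^2(\nu)$ by their columns, indexed by $I=(i_1,\dots,i_L)\in[k]^L$:
\[
\Psi_I=\prod_jq_{a_{j,i_j}},\qquad
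\Delta_I=\prod_j\big(q_{a_{j,i_j}}-q_{a'_{j,i_j}}\big),\qquad
\Phi_I=\prod_j\phi_{w_j}(\ip{a_{j,i_j}}{\cdot}).
\]
For $\sigma\subset[L]$, let $\Psi^\sigma$ be $\Psi$ with the vectors of the blocks in $\sigma$ replaced by their partners. Each $\Psi^\sigma$ has the law of $\Psi$, and $\Delta=\sum_\sigma(-1)^{|\sigma|}\Psi^\sigma$. With $\|\cdot\|_F$ the Hilbert--Schmidt norm,
\begin{equation}\label{frob}
\E\|\Delta\|_F^2=(4/\pi)^LN\kappa,\qquad \E\|\Phi\|_F^2\le N\kappa .
\end{equation}
By Lemma \ref{dual}, the operator $K=\kappa^{-1}\E[\Delta\Phi^*]$ has the symmetric kernel
\[
K(x,y)=N\prod_j\frac{h_{w_j}(t)-h_{w_j}(t\cos w_j)}{w_j},\qquad t=\ip xy,
\]
which satisfies
\begin{equation}\label{kernel}
|K(x,y)|\le Ne^{-\rho(x,y)^2/4w^2},\qquad K(x,y)\ge0\ \text{ if }t\ge0,\qquad K(x,y)\ge cN\ \text{ if }\|x-y\|\le w.
\end{equation}
Schur's test and \eqref{shell} give $\|K\|\le C$ and $\|K\|_F^2\le CN$.

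\textit{Step 1: $\Psi$ has few large singular values.} We claim that, with $\theta^2=T^{L+1}\kappa$,
\begin{equation}\label{few}
\E\,\#\{\text{singular values of $\Psi$ exceeding }\theta\}\le CN/T.
\end{equation}
Choose Borel partitions $\mathcal P_L,\dots,\mathcal P_1$ of $M$, each refining the previous one, such that $\mathcal P_j$ has at most $C(Tw_j)^{-d}$ cells, all of diameter at most $Tw_j$. Let $\mathcal U$ be the span of the functions $1_Y\prod_{a\in J}q_a$, where $j\in[L]$, $Y\in\mathcal P_j$, and $J$ consists of fewer than $j$ of the $Lk$ unprimed vectors, all of which cut $Y$. By \eqref{cutM}, \eqref{scales} and $d>L$,
\[
\E\dim\mathcal U\le C\sum_j(Tw_j)^{-d}(kTw_j)^{j-1}=CN\sum_jT^{j-1-d}\le CN/T.
\]
Fix $I$, and call a cell $Y\in\mathcal P_j$ \textit{easy} if fewer than $j$ of the $L$ vectors selected by $I$ cut it. For such a cell $1_Y\Psi_I\in\mathcal U$. The maximal easy cells are disjoint, so $\Psi_I$ times the indicator of the union of all easy cells lies in $\mathcal U$.

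If $x$ is outside this union, then for every $j$ its cell in $\mathcal P_j$ is cut by at least $j$ of the selected vectors. These vectors can then be ordered so that the $j$-th one cuts the cell of $x$ in $\mathcal P_j$. By \eqref{cutM} this has probability at most $L!\prod_j(CTw_j)$. Therefore $\Psi=\Psi'+\Psi''$, with $\E\rank\Psi'\le CN/T$ and $\E\|\Psi''\|_F^2\le CNT^L\kappa$. The count in \eqref{few} is at most $\rank\Psi'+\|\Psi''\|_F^2/\theta^2$, which proves the claim.

\textit{Step 2: $\Phi$ is not concentrated on few directions.} We claim that
\begin{equation}\label{spread}
\E\|\Phi^*\Phi\|_F^2\le CN\kappa^2.
\end{equation}
Abbreviate $\varphi_j(x)=\phi_{w_j}(\ip ax)$ and $\rho=\rho(x,y)$. If $I$ and $I'$ agree exactly in the coordinates $J\subset[L]$, then
\[
\E\ip{\Phi_I}{\Phi_{I'}}^2=\iint\prod_{j\in J}\E[\varphi_j(x)^2\varphi_j(y)^2]\prod_{j\notin J}\big(\E[\varphi_j(x)\varphi_j(y)]\big)^2\,d\nu(x)\,d\nu(y).
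\]
By Lemma \ref{dual} and \eqref{density}, a factor with $j\in J$ is at most $Cw_j^2/\rho$, and also at most $w_j\le kw_j^2$. A factor with $j\notin J$ is at most $w_j^2e^{-\rho^2/2w_j^2}$. If $J=[L]$, the integral is at most $C\kappa^2\iint\rho^{-L}\le C\kappa^2$, since $L<d$.

Otherwise let $l$ be the first index not in $J$. For $j\in J$, use the first bound when $j<l$ and the second when $j>l$. For a given $I$ there are at most $k^{L-|J|}$ choices of $I'$, and by \eqref{shell} they contribute at most
\[
C\kappa^2\,k^{L-|J|}\,k^{|J|-l+1}\iint\rho^{1-l}e^{-\rho^2/2w_l^2}\,d\nu\,d\nu\le C\kappa^2k^{L-l+1}w_l^{d-l+1}=C\kappa^2 .
\]
Summing over $J$ and $I$ gives \eqref{spread}.

\textit{Step 3: removing the partners.} Let $P^\sigma$ be the orthogonal projection onto the range of $\Psi^\sigma$, and let $\bar P=\E P^\sigma$, which does not depend on $\sigma$. Put $\alpha=T^{-L-2}$, and let $S$ be the spectral projection of $\bar P$ for the interval $[0,\alpha)$. Thus $S$ is deterministic, and it collects the directions that the range of $\Psi$ tends to miss. We claim that
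\begin{equation}\label{miss}
\|SK\|_F^2\le CNT^{-1/4}.
\end{equation}
Let $\Pi$ project $\R^N$ orthogonally onto the span of the right singular vectors of all the $\Psi^\sigma$ with singular value exceeding $\theta$. Then $\|\Psi^\sigma(1-\Pi)\|\le\theta$ for each $\sigma$, and $\E\rank\Pi\le CN/T$ by \eqref{few}. By the definition of $K$,
\[
\kappa\|SK\|_F^2=\E\tr(KS\Delta\Phi^*)=\E\tr(KS\Delta\Pi\Phi^*)+\sum_\sigma(-1)^{|\sigma|}\,\E\tr\big(KSP^\sigma\Psi^\sigma(1-\Pi)\Phi^*\big).
\]
We have $\|\Phi\Pi\|_F^2\le(\rank\Pi)^{1/2}\|\Phi^*\Phi\|_F$. By Cauchy--Schwarz, \eqref{frob} and \eqref{spread}, the first term on the right is at most
\[
\|K\|\,(\E\|\Delta\|_F^2)^{1/2}\,\big(\E\rank\Pi\cdot\E\|\Phi^*\Phi\|_F^2\big)^{1/4}\le CN\kappa T^{-1/4}.
\]
Also $\E\|KSP^\sigma\|_F^2=\tr(KS\bar PSK)\le\alpha\|K\|_F^2\le C\alpha N$. So each term of the sum has absolute value at most $(C\alpha N)^{1/2}\,\theta\,(N\kappa)^{1/2}\le CN\kappa T^{-1/2}$. This proves \eqref{miss}.

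\textit{Step 4: target scores.} The bound \eqref{miss} controls only most directions, while the classes are arbitrary. We therefore multiply the labels by weights that have mean zero but usually equal $1$. Let $R$ be large, let $\eta=R^{-d-1}$, and assume $2Rw<\delta$. Take a maximal $w$-separated set $Z\subset M$ and a Borel partition of $M$ into sets $M_z\subset B(z,w)$, $z\in Z$. Let $\xi_z$ be independent, equal to $1$ with probability $1-\eta$ and to $1-1/\eta$ otherwise. Then $\E\xi_z=0$, and both $\E\xi_z^2$ and $|\xi_z|$ are at most $1/\eta$. Define
\[
f_g=\sum_{z:\ \operatorname{dist}(z,\cG_g)\le Rw}\xi_z1_{M_z},\qquad u_g=Kf_g .
\]
Each $z$ occurs for at most one $g$. The functions $1_{M_z}$ are orthogonal, with squared norms at most $C/N$. Hence
\begin{equation}\label{targets}
\E\sum_g\|u_g\|^2\le\frac{C\|K\|_F^2}{\eta N}\le\frac C\eta,\qquad
\E\sum_g\|Su_g\|^2\le\frac{C\|SK\|_F^2}{\eta N}\le\frac{C}{\eta T^{1/4}}.
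\end{equation}
Fix $x\in\cG_g$. With probability at least $1-CR^d\eta=1-C/R$, we have $\xi_z=1$ for all $z\in Z\cap B(x,Rw)$. On this event, $f_g=1$ and $f_{g'}=0$ for $g'\ne g$ throughout $M\cap B(x,(R-1)w)$. By \eqref{kernel}, this ball contributes at least $cNw^d=c$ to $u_g(x)$. By \eqref{kernel} and \eqref{shell}, its complement contributes at most $C\eta^{-1}e^{-cR^2}$ in absolute value to each score. So for large $R$ there is a $c_0>0$, independent of $R$, with
\begin{equation}\label{gap}
\PP\big[u_g(x)\ge u_{g'}(x)+c_0\ \text{ for all }g'\ne g\big]\ge1-C/R\qquad(x\in\cG_g).
\end{equation}

\textit{Step 5: averaging.} From $sLk$ rows of $A$ form $s$ independent copies of $\Psi$, with range projections $P_1,\dots,P_s$, independent of the $\xi_z$. Put
\[
v_g=\bar P^{-1}(1-S)u_g,\qquad F_g=\frac1s\sum_{i=1}^sP_iv_g\in V_L,
\]
where the inverse is taken on the range of $1-S$. Given the $\xi_z$, the function $F_g$ has mean $(1-S)u_g$ and variance at most $\ip{v_g}{\bar Pv_g}/s\le\|u_g\|^2/(\alpha s)$. If the event in \eqref{gap} holds and the scores $F_g$ misclassify $x$, then $\sum_g|F_g(x)-u_g(x)|^2\ge c_0^2/2$. Markov's inequality and \eqref{targets} now give
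\[
\E\err(A)\le\frac CR+CR^{d+1}\Big(T^{-1/4}+\frac{T^{L+2}}s\Big).
\]
Choose $R$, then $T$, then $s$, so that this is at most $\epsilon$. The two requirements $Tw_L\le1$ and $2Rw<\delta$ hold for $k=\lceil C'\delta^{-d/L}\rceil$, with $C'$ large in terms of $R$ and $T$. This proves (a).

(b) Let $Z\subset M$ be a maximal $3\delta$-separated set, so that $|Z|\ge c\delta^{-d}$. Assign the sets $M\cap B(z,\delta)$ to two classes independently and uniformly. The resulting classes are $\delta$-separated. Independently, draw $x_z$ from $\nu$ conditioned on $B(z,\delta)$, and let $Y=\{x_z:z\in Z\}$.

We check that $\E\dim V_L|_Y\le|Z|/200$ if the constant in the hypothesis is small. For $L\le d$ this follows from $\dim V_L\le(2m)^L$. For $L>d$, partition $M$ into at most $C(R\delta)^{-d}$ cells of diameter at most $R\delta$. Here $R$ is a large constant, and the hypothesis lets us assume $R\delta\le1$. Points of an uncut cell have the same bits. By \eqref{cutM}, the expected number of distinct bit strings on $Y$ is at most $C(R\delta)^{-d}+CmR\delta|Z|$. This is at most $|Z|/200$ for large $R$ and small $m\delta$.

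By Markov's inequality and \eqref{count}, the least number of errors on $Y$ has expectation at least $|Z|/16$. On the other hand, given $A$ and the classes, a classifier attaining $\err(A)$ makes at most $C_\nu\delta^{-d}\err(A)$ errors on $Y$ in expectation. So $\E\err(A)\ge c$ on average over the assignments, and hence for one of them.
\end{proof}

\subsubsection{Proof of Corollary \ref{deep}}
\begin{proof}
Let $d'=L(1+\gamma)$. Take a $(d'-d)$-regular measure $\mu$ whose support $M'$ is a subset of some sphere with diameter at most $1$; a bi-Lipschitz image of a product of self-similar Cantor sets will do. For $x,y\in M$ and $u,v\in M'$,
\[
\|x\otimes u\pm y\otimes v\|^2=\|u-v\|^2+\ip uv\|x\pm y\|^2,\qquad \ip uv\ge1/2 .
\]
So the image of $\nu\times\mu$ under $(x,u)\mapsto x\otimes u$ is $d'$-regular, and the classes $\cG_g\otimes M'$ are $\delta/2$-separated. By Theorem \ref{population}(a), $C\delta^{-1-\gamma}$ bits classify them with expected error at most $\epsilon$. For fixed $u$, the map $x\mapsto x\otimes u$ is a linear isometry, so the bits of $x\otimes u$ are the bits of $x$ under a standard Gaussian matrix. The expected error on each slice $M\otimes u$ is therefore at least $\E\err(A)$. Integrating over $u$ completes the proof.
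\end{proof}

\subsubsection{Proof of Theorem \ref{training}}
\begin{proof}
We construct membership indices with a margin, and then compare Algorithm \ref{alg} with them. Put $H(x,y)=h_w(\ip xy)/(c_1w)$ and $\psi_y(a)=\phi_w(\ip ay)/(c_1w)$. By Lemma \ref{dual},
\begin{equation}\label{psi}
\E[q_a(x)\psi_y(a)]=H(x,y),\qquad|\E[\psi_y\psi_{y'}]|\le\frac{|H(y,y')|}{c_1w},\qquad|\psi_y|\le\frac1{c_1w}.
\end{equation}
Moreover $|H|\le1/c_1$, and $H(x,y)\ge1$ if $\|x-y\|\le w$. The assumption on $w$ gives $|H(x,y)|\le1/(100N)$ if $\rho(x,y)\ge\delta$.

Build sets $Y_g\subset\cG_g$ greedily: as long as some $x\in\cG_g$ has $s_g(x):=\sum_{y\in Y_g}|H(x,y)|^L<1$, add it to $Y_g$. Each covering set meets at most one class and receives at most one point. Thus
\begin{equation}\label{energy}
G\le\sum_g|Y_g|\le N,\qquad\sum_{y,y'\in Y_g}|H(y,y')|^L\le(c_1^{-L}+2)|Y_g| .
\end{equation}
For transversals $\Lambda$ define
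\[
r^*(\Lambda,t,g)=k^{-L}\,t_1\cdots t_L\sum_{y\in Y_g}\prod_{i\in\Lambda}\psi_y(a_i).
\]
The resulting scores are
\[
F_g(x)=\sum_{y\in Y_g}\prod_{j=1}^L\big(H(x,y)+\varepsilon_j(y)\big),\qquad
\varepsilon_j(y)=\frac1k\sum_{i\in\text{block }j}q_{a_i}(x)\psi_y(a_i)-H(x,y),
\]
and $\E F_g(x)=\sum_{y\in Y_g}H(x,y)^L$. If $x$ is in another class, then $|\E F_g(x)|\le s_g(x)\le0.01$. If $x\in\cG_g$, then $s_g(x)\ge1$ and $\E F_g(x)\ge s_g(x)-0.02$, because a negative term has $\rho(x,y)=\|x+y\|\ge\delta$.

To bound the fluctuations, fix $x$ and $g$, and write $Y=Y_g$ and $s=s_g(x)$. Let $\lambda=2+\log(mNp^2)$, and let $\|\xi\|_\lambda=(\E\|\xi\|^\lambda)^{1/\lambda}$. For i.i.d.\ $\xi_1,\dots,\xi_k$ in a Hilbert space, the Rosenthal inequality of Pinelis \cite[Theorem 4.1]{Pinelis} and $k^{1/\lambda}\le e$ give
\begin{equation}\label{rosenthal}
\Big\|\frac1k\sum_i(\xi_i-\E\xi_i)\Big\|_\lambda\le C\sqrt{\frac\lambda k}\,\|\xi_1\|_2+C\frac\lambda k\|\xi_1\|_\lambda .
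\end{equation}
Choose $\Omega=CN^{1/L}$ so that $|Y|$ and the double sum in \eqref{energy} are at most $\Omega^L$. Put $z=\lambda\Omega/(kw)$ and $\zeta=C_2(\sqrt z+z)$, with $C_2$ a large absolute constant. We claim the following for nonnegative integers with $\alpha+\beta+l\le L$. If deterministic vectors $v_y$ in a Hilbert space satisfy $|\ip{v_y}{v_{y'}}|\le|H(x,y)H(x,y')|^\alpha|H(y,y')|^\beta$, then
\begin{equation}\label{moment}
\Big\|\sum_{y\in Y}v_y\prod_{j\le l}\varepsilon_j(y)\Big\|_\lambda\le\zeta^l\,s^{\alpha/L}\,\Omega^{L-\alpha-l-\beta/2}.
\end{equation}
For $l=0$, H\"older's inequality on $Y\times Y$ bounds the squared norm by $s^{2\alpha/L}\,\Omega^\beta\,\Omega^{2(L-\alpha-\beta)}$, as required.

For the inductive step, condition on the blocks before $l$ and apply \eqref{rosenthal} to $\xi_i=q_{a_i}(x)\sum_y\psi_y(a_i)v_y\prod_{j<l}\varepsilon_j(y)$, with $i$ in block $l$. Then take the $L^\lambda$ norm over the earlier blocks. The first term involves the vectors $\psi_y\otimes v_y$, where $\psi_y$ is viewed as an element of Gaussian $L^2$. By \eqref{psi}, after multiplication by $\sqrt{c_1w}$ these satisfy the hypothesis with $\beta+1$ in place of $\beta$. For the second term, for each fixed $a$ the vectors $c_1w\,\psi_y(a)v_y$ satisfy it with $\beta$. The case $l-1$ therefore bounds the left side of \eqref{moment} by
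\[
C\Big(\sqrt{\frac{\lambda}{kw}}\;\Omega^{1/2}+\frac{\lambda}{kw}\,\Omega\Big)\zeta^{l-1}s^{\alpha/L}\Omega^{L-\alpha-l-\beta/2},
\]
which proves \eqref{moment}. By symmetry it holds for any $l$ of the blocks.

The assumption on $m$ gives $\zeta\le1/(100L)$. Expanding the product in $F_g(x)$ and using \eqref{moment} with $\alpha=L-l$ and $\beta=0$, we obtain
\[
\|F_g(x)-\E F_g(x)\|_\lambda\le\sum_{l=1}^L\binom Ll\zeta^ls^{1-l/L}\le(e^{0.01}-1)\max\{s,1\}.
\]
Hence the deviation exceeds $0.03\max\{s,1\}$ with probability at most $e^{-\lambda}$. With probability at least $1-Gpe^{-\lambda}\ge1-1/p$, the correct score then exceeds all others by at least $1/2$ at each of the $p$ points.

On this event the usual perceptron argument applies. Each mistake increases $\ip r{r^*}$ by at least $1/2$ and $\|r\|^2$ by at most $2k^L$, so there are at most $8k^L\|r^*\|^2$ mistakes. By \eqref{psi} and \eqref{energy},
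\[
k^L\,\E\|r^*\|^2\le2^L(c_1w)^{-L}\sum_g\sum_{y,y'\in Y_g}|H(y,y')|^L\le N(C/w)^L.
\]
The complementary event adds at most $1$ to the expected number of mistakes. For i.i.d.\ data, the probability of a mistake at step $i$ is the expected test error after $i-1$ steps. Averaging over $i$ gives the last assertion.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}
We have shown that $L$ layers take the $L$-th root of the local complexity of the data, until the number of bits reaches the order $1/\delta$ needed to tell nearby signals apart. This holds for individual data sets up to logarithms, and for regular distributions with $d>L$ up to constants.

Some questions remain. We have not found the exact logarithmic factors in Corollary \ref{instance}, and we have made no attempt to control the dependence of Theorem \ref{population} on $d$. For a $d$-regular distribution with $d>L$, Theorem \ref{training} asks for about $1/\delta$ times as many bits as Theorem \ref{population}. It would be useful to have an efficient training rule that closes this gap.

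\appendix
\section{Elementary Computations}

\subsection{Derivation of Lemma \ref{cut}}
If $\|y-y_0\|>1$ for some $y\in Y$, the right side exceeds $1$. Otherwise $\ip y{y_0}\ge1/2$ on $Y$. Write $a=Uy_0+a^\perp$, where $a^\perp\perp y_0$ and $U$ is a standard Gaussian variable independent of $a^\perp$. Let $\Sigma=\sup_{y\in Y}|\ip{a^\perp}{y-y_0}|$. If $|U|>2\Sigma$, then $\ip ay$ has the sign of $U$ throughout $Y$. So $a$ cuts $Y$ with probability at most $4\E\Sigma/\sqrt{2\pi}\le2\E\Sigma$. By Jensen's inequality in $U$, $\E\Sigma\le\E\sup_y|\ip a{y-y_0}|$.

\subsection{Derivation of Lemma \ref{dual}}
Clearly $|\phi_w|\le\frac2\pi\log2<1$, and Plancherel's theorem gives $\int\phi_w^2=C\int_{1/w}^{2/w}\omega^{-2}d\omega\le Cw$. By oddness we may assume $t\ge0$. The Gaussian characteristic function gives
\[
\E[\sin(\omega'U)\sin(\omega V)]=e^{-(\omega^2+\omega'^2)/2}\sinh(\omega\omega't)\ge0 .
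\]
For $u\ne0$ we have $\sign(u)=\frac2\pi\int_0^\infty\sin(\omega'u)\,d\omega'/\omega'$, and the partial integrals are uniformly bounded. Hence
\[
\E[\sign(U)\sin(\omega V)]=\frac2\pi\int_0^\infty e^{-(\omega^2+\omega'^2)/2}\sinh(\omega\omega't)\,\frac{d\omega'}{\omega'}=\sqrt{\frac2\pi}\;\omega\int_0^te^{-\omega^2(1-s^2)/2}\,ds,
\]
where the last equality follows by differentiating in $t$. Integrating against $\frac2\pi\,d\omega/\omega$ over $[1/w,2/w]$ gives $h_w(t)$. Replacing $\sign$ by $\phi_w$ only restricts the range of $\omega'$ in a nonnegative integrand, so $0\le\E[\phi_w(U)\phi_w(V)]\le h_w(t)$.

Since $1-s^2\ge1-s$, the inner integral in $h_w(t)$ is at most $2\omega^{-2}e^{-\omega^2(1-t)/2}$, which gives $h_w(t)\le we^{-(1-t)/2w^2}$. Finally, let $t\ge1-w^2/2$. The interval $[t\cos w,t]$ has length at least $w^2/5$. On it $1-s^2\le2w^2$, so the integrand is at least $e^{-4}$. Thus $h_w(t)-h_w(t\cos w)\ge(2/\pi)^{3/2}e^{-4}w/5$.

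\begin{thebibliography}{99}

\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye.
Price of correlations in stochastic optimization.
{\em Operations Research}, 60(1):150--162, 2012.

\bibitem{Bach} F.~Bach.
On the equivalence between kernel quadrature rules and random feature expansions.
{\em J. Mach. Learn. Res.}, 18(21):1--38, 2017.

\bibitem{BV} P.~Baldi and R.~Vershynin.
Polynomial threshold functions, hyperplane arrangements, and random tensors.
{\em SIAM J. Math. Data Sci.}, 1(4):699--729, 2019.

\bibitem{BRS} L.~Becchetti, M.~Russo, and R.~Skorupinski.
Dimension-free rank lifting from random hyperplane arrangements.
{\em arXiv:2609.39855}, 2026.

\bibitem{BB} W.~W. Bledsoe and I.~Browning.
Pattern recognition and reading by machine.
In {\em Proc. Eastern Joint Computer Conference}, pages 225--232, 1959.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a submodular set function subject to a matroid constraint.
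In {\em Proc. IPCO}, pages 182--196, 2007.

\bibitem{Candes} E.~J. Cand\`es.
Harmonic analysis of neural networks.
{\em Appl. Comput. Harmon. Anal.}, 6(2):197--218, 1999.

\bibitem{Cover} T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
{\em IEEE Trans. Electronic Computers}, 14(3):326--334, 1965.

\bibitem{DGJS} S.~Dirksen, M.~Genzel, L.~Jacques, and A.~Stollenwerk.
The separation capacity of random neural networks.
{\em J. Mach. Learn. Res.}, 23, 2022.

\bibitem{FS} Y.~Freund and R.~E. Schapire.
Large margin classification using the perceptron algorithm.
{\em Machine Learning}, 37(3):277--296, 1999.

\bibitem{GMS} P.~Ghosal, S.~Mahankali, and Y.~Sun.
Randomly initialized one-layer neural networks make data linearly separable.
{\em arXiv:2205.11716}, 2022.

\bibitem{GLZ} E.~Gin\'e, R.~Lata{\l}a, and J.~Zinn.
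Exponential and moment inequalities for $U$-statistics.
In {\em High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.

\bibitem{JLBB} L.~Jacques, J.~Laska, P.~Boufounos, and R.~Baraniuk.
Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors.
{\em IEEE Trans. Inform. Theory}, 59(4):2082--2102, 2013.

\bibitem{KH} D.~Krotov and J.~J. Hopfield.
Dense associative memory for pattern recognition.
In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{LY} Y.~Liu and J.~Yang.
Two-layer random ReLU networks can separate disjoint classes.
{\em arXiv:2611.04211}, 2026.

\bibitem{MN} D.~Molitor and D.~Needell.
An iterative method for classification of binary data.
{\em arXiv:1809.03041}, 2018.

\bibitem{NSW} D.~Needell, R.~Saab, and T.~Woolf.
Simple classification using binary data.
{\em arXiv:1707.01945}, 2017.

\bibitem{ferns} M.~\"Ozuysal, M.~Calonder, V.~Lepetit, and P.~Fua.
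Fast keypoint recognition using random ferns.
{\em IEEE Trans. Pattern Anal. Mach. Intell.}, 32(3):448--461, 2010.

\bibitem{Pinelis} I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
{\em Ann. Probab.}, 22(4):1679--1706, 1994.

\bibitem{Pisier} G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
{\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{PV} Y.~Plan and R.~Vershynin.
Dimension reduction by random hyperplane tessellations.
{\em Discrete Comput. Geom.}, 51(2):438--461, 2014.

\bibitem{VG} A.~N. Varchenko and I.~M. Gelfand.
Heaviside functions of a configuration of hyperplanes.
{\em Funct. Anal. Appl.}, 21(4):255--270, 1987.

\bibitem{Ver} R.~Vershynin.
{\em High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
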